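\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}

\title{On the Law of Large Numbers and the Central Limit Theorem for $k$-wise martingale differences: a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sums of $n$ random variables, each of which has zero conditional expectation given any $k$ of its predecessors. The first theorem shows that for $1<p<2$ the best constant in the von Bahr--Esseen inequality is of order $(1+n/k^2)^{p-1}$, and the best constant in Burkholder's upper inequality is of order $1+\sqrt n/k$. The latter is also an upper bound for every $1<p<\infty$. The second theorem allows a nondecreasing $k=k_n$. For $1<p<2$, Chow's law of large numbers $\E|S_n|^p=o(n)$ holds for all such sequences with Ces\`aro uniformly integrable $p$-th powers if and only if $\liminf k_n/\sqrt n>0$. Under bounded $p$-th moments we also give an exact criterion for the strong law with norming $n^\alpha$, $1/p<\alpha\le1$. The third theorem shows that $\liminf k_n/\sqrt n>0$ is necessary and sufficient for the martingale central limit theorem, in the form where the largest summand tends to $0$ in $L_1$ and the sum of squares tends to $1$ in probability.

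\medskip\noindent
Keywords: law of large numbers; weak dependence; martingale differences; moment inequalities; central limit theorem.
\end{abstract}

\section{Introduction}

Consider integrable real random variables $\xi_1,\xi_2,\ldots$ on a probability space $(\Omega,\mathcal F,\Prob)$, and put
\[
S_n=\sum_{j=1}^n\xi_j,\qquad Q_n=\Big(\sum_{j=1}^n\xi_j^2\Big)^{1/2}.
\]
By a Law of Large Numbers (LLN) we mean the convergence of $S_n/n^\alpha$ to zero, in probability, in $L_p$ or almost surely. For the history of the subject see \cite{Seneta}.

Two classical substitutes for independence give the LLN without second moments. One is pairwise independence \cite{Etemadi,Chandra}, which involves two summands at a time but prescribes their joint law. The other is the martingale condition $\E(\xi_j|\xi_1,\ldots,\xi_{j-1})=0$, which prescribes only a first moment but involves the whole past \cite{Chow}. Akhmiarova and Veretennikov \cite{AV} developed the second line under Ces\`aro uniform integrability. Their telescoping proof of the weak LLN conditions on $S_{j-1}$ alone. This single statistic still depends on all the earlier summands, which raises the question studied here: \emph{how many earlier summands must enter the condition at the same time?}

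Suppose that $\xi_j$ is centred given any $k$ of its predecessors. Then every $k+1$ summands form a martingale difference sequence, and $S_n$ can be cut into about $n/k$ martingales. This recovers the martingale estimates only if $k$ is proportional to $n$. We know of no better estimate in the literature for moments of order $1<p<2$. The usual truncation, which works under pairwise independence, destroys the conditional centring.

We show that in this range the correct order is $k\asymp\sqrt n$. For smaller $k$, the worst-case size of $S_n/n$ in $L_p$ is that of an average of $k^2$ martingale differences. The threshold $\sqrt n$ also governs the Central Limit Theorem (CLT) in the form of Proposition \ref{pCLT} below.

The positive results are proved by telescoping, as in \cite[Theorem 2]{AV}. The exponential $e^{-\ii yS_j}$ is replaced by a uniformly bounded random variable which is a sum of functions of at most $k$ summands each. The idea comes from quantum query complexity. A quantum algorithm with few queries gives a bounded polynomial of low degree \cite{BBCMW}, and the error rate $k^{-2(1-1/p)}$ occurs in Heinrich's work on quantum summation \cite{Heinrich}. Our fraction $(s+\ii x)/(1+\ii sx)$ was suggested by the phases $(1-\ii x)/(1+\ii x)$ in the mean estimation algorithm of Kothari and O'Donnell \cite{KO}. The counterexamples rest on the factor $k^2$ in A.\,A.~Markov's inequality for polynomials, which is also behind the $\sqrt n$ threshold in approximate inclusion--exclusion \cite{LN}. No result of these four papers is used in the proofs.

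Section 2 contains the statements and Section 3 the proofs. Known results, recalled for comparison, are called propositions, and the new ones are called theorems.

\section{Main results}

We begin with two definitions.

\begin{definition}
Let $k\ge1$. Integrable random variables $(\xi_j)$ are \emph{$k$-wise martingale differences} if
\[
\E(\xi_j\,|\,\xi_l,\ l\in A)=0\quad\text{a.s.}
\]
for every $j$ and every $A\subset\{1,\ldots,j-1\}$ with $|A|\le k$. They are \emph{$(k_n)$-wise martingale differences} if this holds whenever $|A|\le k_j$.
\end{definition}

Martingale differences have this property for every $k$. Centred $(k+1)$-wise independent variables have it for the given $k$.

\begin{definition}[\cite{Chandra}]
A sequence $(\zeta_n)$ is \emph{Ces\`aro uniformly integrable} (Ces\`aro UI) if
$\sup_n n^{-1}\sum_{j\le n}\E|\zeta_j|1(|\zeta_j|>M)\to0$ as $M\to\infty$.
\end{definition}

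In the statements, $C$ is an absolute constant and $C_p$ depends only on $p$.

\subsection{Theorem \ref{t1}}

The first theorem extends the following two inequalities.

\begin{proposition}[von Bahr and Esseen \cite{vBE}; Burkholder \cite{Burk}]\label{pIneq}
Martingale differences satisfy $\E|S_n|^p\le2\sum_{j\le n}\E|\xi_j|^p$ for $1\le p\le2$, and $\|S_n\|_p\le C_p\|Q_n\|_p$ for $1<p<\infty$.
\end{proposition}

With a constant $C_p$, the first inequality also holds for centred pairwise independent summands \cite{CBS}. When $p$ is an even integer, the second holds as soon as all products of $p$ distinct summands have mean zero \cite{Pisier,GPRY}, so that $k=p-1$ suffices. For $1<p<2$ no fixed $k$ suffices.

\begin{theorem}\label{t1}
1. Let $\xi_1,\ldots,\xi_n$ be $k$-wise martingale differences and $L=1+\sqrt n/k$. Then
\begin{align}
\Prob(|S_n|\ge x)&\le C\sum_{j=1}^n\E\min\Big(\frac{L^2\xi_j^2}{x^2},\frac{|\xi_j|}{x}\Big), && x>0,\label{tail}\\
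\E|S_n|^p&\le C_pL^{2p-2}\sum_{j=1}^n\E|\xi_j|^p, && 1<p<2,\label{vbe}\\
\|S_n\|_p&\le C_pL\,\|Q_n\|_p, && 1<p<\infty.\label{burk}
\end{align}
2. For every $1<p<2$ and $k\ge1$ there is an infinite exchangeable sequence of $k$-wise martingale differences such that, for all $n$,
\begin{gather}
\E|\xi_1|^p\le C_pk^{2p-2},\qquad \|Q_n\|_p\le C_pk\sqrt n,\label{ex1}\\
\|S_n\|_p\ge n,\qquad \Prob(|S_n|<n/2)\le C_p(k^2/n)^{p-1}.\label{ex2}
\end{gather}
Consequently, for $1<p<2$ and all $n,k$, the factors $L^{2p-2}$ in \eqref{vbe} and $L$ in \eqref{burk} are optimal up to constants depending on $p$.
\end{theorem}

With $x=\varepsilon n$ and $N=\min(n,k^2)$, inequality \eqref{tail} gives
\[
\Prob(|S_n/n|\ge\varepsilon)\le\frac Cn\sum_{j=1}^n\E\min\Big(\frac{\xi_j^2}{N\varepsilon^2},\frac{|\xi_j|}{\varepsilon}\Big).
\]
For Ces\`aro UI summands the right-hand side tends to zero as $N\to\infty$, so this is a rate in the weak LLN under the integrability assumption of \cite{AV}. We do not claim that \eqref{burk} is optimal for $p\ge2$. For even $p$ it is not.

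\subsection{Theorem \ref{t2}}

Now let $k$ grow with the index of the summand. For martingales the following is known.

\begin{proposition}[Chow \cite{Chow}; {\cite[Theorem 2.18]{HH}}]
Let $(\xi_n)$ be martingale differences and $1<p<2$. If $(|\xi_n|^p)$ is uniformly integrable, then $\E|S_n|^p=o(n)$. If $\sup_n\E|\xi_n|^p<\infty$ and $\alpha>1/p$, then $S_n/n^\alpha\to0$ a.s.
\end{proposition}

\begin{theorem}\label{t2}
Let $1<p<2$, and let $(k_n)$ be a nondecreasing sequence of positive integers.

\noindent 1. If
\begin{equation}\label{root}
\liminf_{n\to\infty}k_n/\sqrt n>0,
\end{equation}
then $\E|S_n|^p=o(n)$ for all $(k_n)$-wise martingale differences such that $(|\xi_n|^p)$ is Ces\`aro UI. If \eqref{root} fails, there are $(k_n)$-wise martingale differences with $\E|\xi_n|^p\to0$ for which $S_n/n^{1/p}$ does not tend to zero in probability.

\noindent 2. Let $1/p<\alpha\le1$. If
\begin{equation}\label{series}
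\sum_{n=1}^\infty\frac{n^{p(1-\alpha)-1}}{k_n^{2p-2}}<\infty,
\end{equation}
then $S_n/n^\alpha\to0$ a.s.\ for all $(k_n)$-wise martingale differences such that $\sup_n n^{-1}\sum_{j\le n}\E|\xi_j|^p<\infty$. If \eqref{series} fails, there are $(k_n)$-wise martingale differences with $\sup_n\E|\xi_n|^p<\infty$ and $\limsup|S_n|/n^\alpha>0$ a.s.
\end{theorem}

For example, if $k_n\asymp(\log n)^\beta$, then the ordinary strong LLN holds for all $L_p$-bounded sequences of this class exactly when $\beta>1/(2p-2)$. Almost sure convergence at the endpoint $\alpha=1/p$ is not treated here.

\subsection{Theorem \ref{t3}}

The last result concerns triangular arrays $(\xi_{nj},\,1\le j\le n)$ such that
\begin{equation}\label{cltcond}
\E\max_{j\le n}|\xi_{nj}|\to0,\qquad \sum_{j=1}^n\xi_{nj}^2\stackrel{\Prob}{\to}1.
\end{equation}

\begin{proposition}[a form of McLeish's theorem \cite{McL}; see {\cite[Chapter 2]{MPU}}]\label{pCLT}
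If every row consists of martingale differences and \eqref{cltcond} holds, then $\sum_j\xi_{nj}$ converges in distribution to $N(0,1)$.
\end{proposition}

\begin{theorem}\label{t3}
Let $(k_n)$ be positive integers. Condition \eqref{root} holds if and only if $\sum_j\xi_{nj}$ converges in distribution to $N(0,1)$ for every array which satisfies \eqref{cltcond} and whose $n$-th row consists of $k_n$-wise martingale differences.
\end{theorem}

The counterexample in this theorem has infinite variance. It leaves open whether \eqref{root} remains necessary when the Lindeberg condition is added.

\section{Proofs}

\subsection{Proof of Theorem \ref{t1}}

\textbf{0.} Say that a complex random variable has \emph{degree at most $d$ at time $j$} if it is a finite sum of bounded Borel functions, each involving at most $d$ of the variables $\xi_1,\ldots,\xi_j$. Conjugation preserves this property, and the bounds on degrees add under multiplication. By Definition 1,
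\begin{equation}\label{orth}
\E\,\xi_jF=0\quad\text{if $F$ has degree at most $k$ at time $j-1$.}
\end{equation}
Steps 1--3 construct a substitute of low degree for $e^{-\ii yS_j}$. They are pathwise and use no assumption on the $\xi_j$. Steps 4 and 5 prove the first assertion, and steps 6--9 the second.

\medskip\noindent
\textbf{1.} Fix an integer $K$ with $1\le K\le\sqrt n$. Put $\Lambda=n/K^2\ge1$, $q=\sqrt\Lambda\,Q_n$, and
\begin{gather*}
v_j=\min(\Lambda\xi_j^2,1/\Lambda),\qquad w_j=\min(\Lambda\xi_j^2,|\xi_j|),\\
V_j=\sum_{l\le j}v_l,\qquad W_j=\sum_{l\le j}w_l,\qquad
r_j=\frac{w_j}{(1+V_{j-1})^2},\qquad R=\sum_{j\le n}r_j .
\end{gather*}
Since $v_j\le1$,
\begin{equation}\label{vsum}
\sum_j\frac{v_j}{(1+V_{j-1})^2}\le2\sum_j\Big(\frac1{1+V_{j-1}}-\frac1{1+V_j}\Big)\le2.
\end{equation}
As $w_j=|\xi_j|\sqrt{\Lambda v_j}$, the Cauchy--Schwarz inequality gives $W_j\le q\sqrt{V_j}$ and $\sum_jw_j/(1+V_{j-1})\le\sqrt2\,q$. As $v_j\le w_j$, we also have $R\ge\int_0^{W_n}(1+x)^{-2}dx$. Therefore
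\begin{equation}\label{R}
\tfrac12\min(1,W_n)\le R\le W_n\le q^2,\qquad R\le\sqrt2\,q,\qquad \sum_jW_{j-1}r_j\le\sqrt2\,q^2.
\end{equation}

\medskip\noindent
\textbf{2.} For $|z|<1$ put $s=1-z$ and $u=Ks$, so that $\re u>0$. Define the holomorphic functions
\[
Z_j(z)=u+(1-s^2)\sum_{l\le j}\frac{\ii\xi_l}{1+\ii u\Lambda\xi_l},\qquad 0\le j\le n.
\]
With $x_l=n\xi_l/K$ we have $sx_l=u\Lambda\xi_l$, and direct computation gives
\begin{equation}\label{herglotz}
Z_j=\frac Kn\Big[(n-j)s+\sum_{l\le j}\frac{s+\ii x_l}{1+\ii sx_l}\Big],\qquad
\re\frac{s+\ii x_l}{1+\ii sx_l}=\frac{(1+x_l^2)\re s}{|1+\ii sx_l|^2}.
\end{equation}
We estimate $Z_j$ at the points
\[
z(\theta)=(1-1/K)e^{\ii\theta/K},\qquad\theta\in\mathbb R.
\]
Write $\rho=1+|\theta|$. At these points $1\le\re u\le|u|\le\rho$ and $|1-s^2|\le5$. Since $x_l^2/n=\Lambda\xi_l^2$, formula \eqref{herglotz} yields
\begin{equation}\label{re}
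\re Z_j\ge\sum_{l\le j}\frac{\Lambda\xi_l^2}{\rho^2(1+\Lambda|\xi_l|)^2}\ge\frac{V_j}{4\rho^2}.
\end{equation}

For real $t$ we have $|1+\ii ut|\ge|t|\re u\ge|t|$ and $|1+\ii ut|\ge|u|\re(1/u)\ge1/\rho$. Hence the increments $\Delta_j=Z_j-Z_{j-1}$ satisfy
\begin{equation}\label{incr}
|\Delta_j|\le5\rho\min(|\xi_j|,1/\Lambda)\le5\rho\sqrt{w_j},\qquad
|\Delta_j-\ii(1-s^2)\xi_j|\le5\rho^2w_j.
\end{equation}
Further, $|\xi_l|\le w_l+\sqrt{w_l/\Lambda}$, so $|S_j|\le W_j+K\sqrt{W_j}$. Summing the second bound in \eqref{incr} and using $|s|\le\rho/K$, we get
\begin{equation}\label{approx}
|Z_j-u-\ii S_j|\le6\rho^2\big(W_j+\sqrt{W_j}\big).
\end{equation}

\medskip\noindent
\textbf{3.} Let $0<y\le1$. Let $\kappa$ be a complex Schwartz function such that $\hat\kappa(t)=\int e^{\ii t\theta}\kappa(\theta)d\theta$ vanishes for $|t|\ge1$. For $f(z)=\sum f_lz^l$ holomorphic in the unit disc, put
\[
\langle f\rangle=\int_{\mathbb R} f(z(\theta))\kappa(\theta)\,d\theta=\sum_{l=0}^{K-1}f_l\,(1-1/K)^l\,\hat\kappa(l/K).
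\]
Define
\[
G_j=\langle e^{-yZ_j}\rangle,\qquad F_j=-\ii y\,\langle(1-s^2)e^{-yZ_j}\rangle .
\]

\emph{Both $G_j$ and $F_j$ have degree at most $K-1$ at time $j$.} Indeed, $Z_j(0)=K$ is not random. Every other Taylor coefficient of $Z_j$ has degree at most one; the boundedness follows from Cauchy's estimates, because $|\xi_l/(1+\ii u\Lambda\xi_l)|\le1/(\Lambda\re u)$. The coefficient of $z^l$ in $e^{-yZ_j}$ is a polynomial of degree at most $l$ in those coefficients. The same holds for $(1-s^2)e^{-yZ_j}$, and only $l\le K-1$ enters $\langle\cdot\rangle$.

With constants depending only on $y$ and $\kappa$,
\begin{gather}
|G_j|+|F_j|\le C,\qquad |G_n-G_0e^{-\ii yS_n}|^2\le C\min(1,W_n),\label{G1}\\
|G_j-G_{j-1}|^2\le Cr_j,\qquad |G_j-G_{j-1}-\xi_jF_{j-1}|\le Cr_j.\label{G2}
\end{gather}
For \eqref{G1}, use \eqref{approx} and the fact that $e^{-yZ}$ is bounded by $1$ and $1$-Lipschitz in the half-plane $\re Z\ge0$. For \eqref{G2}, note that by \eqref{re}
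\[
|e^{-yZ}|\le C\rho^4(1+V_{j-1})^{-2}
\]
on the segment joining $Z_{j-1}$ and $Z_j$. Taylor's formula and \eqref{incr} then give
\begin{align*}
|e^{-yZ_j}-e^{-yZ_{j-1}}|&\le C\rho^5\sqrt{r_j},\\
|e^{-yZ_j}-e^{-yZ_{j-1}}+\ii y(1-s^2)\xi_je^{-yZ_{j-1}}|&\le C\rho^6r_j .
\end{align*}
It remains to integrate against $|\kappa|$, which has all moments.

\medskip\noindent
\textbf{4.} For the rest of the proof of the first assertion, fix $\kappa$ with $\hat\kappa(0)=1$, and then fix $y$ with $y\int\rho|\kappa|\,d\theta\le1/2$. Then $|G_0-1|\le1/2$. Put $X_j=G_j-G_0$ and $\tau=\min(1,q)$. By \eqref{G1},
\begin{equation}\label{cos}
1-\cos yS_n\le C\big(|X_n|^2+\min(1,W_n)\big).
\end{equation}

Let $m\ge1$ be an integer, on which constants may now depend, and take
\[
K=\min\big(\lceil k/(2m)\rceil,\lfloor\sqrt n\rfloor\big).
\]
Then $2m(K-1)\le k-1$ and $\Lambda\le4m^2L^2$. The $X_j$ are uniformly bounded and $|X_j-X_{j-1}|\le C\tau$. So Taylor's formula and \eqref{G2} give, for integers $1\le l\le m$,
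\begin{equation}\label{power}
|X_j|^{2l}-|X_{j-1}|^{2l}=\xi_jF^{(l)}_{j-1}+O\big(r_j(|X_j|+\tau)^{2l-2}\big).
\end{equation}
Here $F^{(l)}_j=2l|X_j|^{2l-2}\re(\overline{X_j}F_j)$ has degree at most $k-1$ at time $j$.

Take $m=l=1$, sum over $j$ and use \eqref{orth}. This gives $\E|X_n|^2\le C\E R$. By \eqref{cos} and \eqref{R}, $\E(1-\cos yS_n)\le C\E R$. Apply this to the variables $\omega\xi_j/y$, where $\omega>0$, and use the upper bounds for $R$ in \eqref{R}:
\begin{align}
\E(1-\cos\omega S_n)&\le C\sum_j\E\min(L^2\omega^2\xi_j^2,\omega|\xi_j|),\label{cf1}\\
\E(1-\cos\omega S_n)&\le C\,\E\min(L^2\omega^2Q_n^2,L\omega Q_n).\label{cf2}
\end{align}
Now \eqref{tail} follows from \eqref{cf1} and the truncation inequality
\[
\Prob(|S_n|\ge x)\le x\int_0^{2/x}\E(1-\cos\omega S_n)\,d\omega.
\]
For $1<p<2$, integrate \eqref{cf1} and \eqref{cf2} against $\omega^{-1-p}d\omega$ over $(0,\infty)$. By scaling, the left-hand sides become a positive multiple of $\E|S_n|^p$. The right-hand sides become $C_pL^{2p-2}\sum_j\E|\xi_j|^p$ and $C_pL^p\E Q_n^p$. This proves \eqref{vbe}, and \eqref{burk} for $p<2$.

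\medskip\noindent
\textbf{5.} For $p=2$, \eqref{burk} follows from orthogonality. Let $p>2$, assume $\E Q_n^p<\infty$, and take $m=\lfloor p/2\rfloor+1$. The quantities
\[
\Theta=\E\min(q^{2m},q^2),\qquad T=\E\sum_jw_j|X_j|^{2m-2}
\]
are finite. Summing \eqref{power} with $l=m$, we obtain
\begin{equation}\label{a}
\E|X_n|^{2m}\le C(T+\Theta).
\end{equation}
To estimate $T$, write
\[
W_n|X_n|^{2m-2}=\sum_jw_j|X_j|^{2m-2}+\sum_jW_{j-1}\big(|X_j|^{2m-2}-|X_{j-1}|^{2m-2}\big).
\]
We have $\E\,\xi_jW_{j-1}F^{(m-1)}_{j-1}=0$, since $W_{j-1}F^{(m-1)}_{j-1}$ is a finite sum of square integrable functions of at most $k$ predecessors of $\xi_j$. So \eqref{power} with $l=m-1$ gives
\[
T\le\E W_n|X_n|^{2m-2}+C\,\E\sum_jW_{j-1}r_j(|X_j|+\tau)^{2m-4}.
\]
On $\{q>1\}$ both integrands are at most $Cq^2$, by \eqref{R}. On $\{q\le1\}$ use $W_j\le q^2$, $r_j\le w_j$ and Young's inequality in the forms
\[
q^2x^{2m-2}\le\varepsilon x^{2m}+C_\varepsilon q^{2m},\qquad
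q^2(x+q)^{2m-4}\le\varepsilon x^{2m-2}+C_\varepsilon q^{2m-2}\qquad(x\ge0).
\]
It follows that $T\le\varepsilon\E|X_n|^{2m}+C\varepsilon T+C_\varepsilon\Theta$. For small $\varepsilon$, this and \eqref{a} give $\E|X_n|^{2m}\le C\Theta$. By \eqref{cos} and the same scaling as before,
\[
\E(1-\cos\omega S_n)^m\le C\,\E\min\big((L\omega Q_n)^{2m},(L\omega Q_n)^2\big).
\]
Since $2<p<2m$, integration against $\omega^{-1-p}d\omega$ gives \eqref{burk}. The first assertion is proved.

\medskip\noindent
\textbf{6.} We turn to the example. Fix $1<p<2$ and $k$; constants now depend only on $p$. For $j\ge0$ put
\[
a_j=(-2)^jAk^2,\qquad b_j=2^{jp/2},\qquad \varepsilon_j=\frac{k^2b_j}{|a_j|}=A^{-1}2^{-j(1-p/2)},
\]
where $A=A(p)$ is chosen so that $\sum_j\varepsilon_j=1/2$. Let $\mathcal P$ be the set of finitely supported probability measures on $\{0,a_1,a_2,\ldots\}$. Write $\bar\nu$ for the mean of $\nu\in\mathcal P$, and let $\mathcal P_j=\{\nu:|\bar\nu|\le b_j\}$.

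We shall construct a finite positive measure $\pi$ on $\mathcal P$, carried by $\{|\bar\nu|\ge1\}$, such that
\begin{equation}\label{goal}
\int\bar\nu\,\Phi(\nu)\,\pi(d\nu)=0\quad\text{whenever }\Phi(\nu)=\int g\,d\nu^{\otimes k}\text{ with $g$ bounded.}
\end{equation}
The measure is built in stages. After each stage the error in \eqref{goal} is an integral of derivatives
\[
D_j\Phi(\nu)=\frac1{a_j}\,\frac{d}{dt}\Phi\big((1-t)\nu+t\delta_{a_j}\big)\Big|_{t=0},
\]
and the next stage raises the index $j$. The error will vanish in the limit because
\begin{equation}\label{Dsmall}
|D_j\Phi|\le2k\|g\|_\infty/|a_j|.
\end{equation}

We need a signed measure $\lambda$ on $[0,1]$ such that, for all polynomials $P$ of degree at most $k$,
\begin{equation}\label{lambda}
P'(0)=\int P\,d\lambda,\qquad\text{and}\qquad\int(1+k^2t)\,|\lambda|(dt)\le Ck^2.
\end{equation}
Take a real even Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]$. The trigonometric polynomial $f(x)=P(\sin^2(x/2k))$ has frequencies in $[-1,1]$, so
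\[
\int f\psi''dx=\int f''\psi\,dx=f''(0)=P'(0)/(2k^2).
\]
Let $\lambda$ be the image of $2k^2\psi''(x)dx$ under $t=\sin^2(x/2k)$. It satisfies \eqref{lambda}, since $k^2t\le x^2/4$.

The law $\zeta_j=\frac23\delta_{a_j}+\frac13\delta_{a_{j+1}}$ has mean zero, and
\[
\frac{\delta_{a_{j+1}}-\nu}{a_{j+1}}-\frac{\delta_{a_j}-\nu}{a_j}=-\frac3{2a_j}(\zeta_j-\nu).
\]
The derivative of $\Phi$ is linear in the direction, and $\Phi$ is a polynomial of degree at most $k$ on each segment. Hence
\begin{equation}\label{shift}
D_{j+1}\Phi(\nu)-D_j\Phi(\nu)=-\frac3{2a_j}\int\Phi\big((1-t)\nu+t\zeta_j\big)\,\lambda(dt).
\end{equation}

\medskip\noindent
\textbf{7.} Let $\nu\in\mathcal P_j$ and choose a sign $\pm$. Take the index $l\in\{j+1,j+2\}$ for which $a_l$ has this sign, and put $\nu_x=(1-x)\nu+x\delta_{a_l}$. The mean of $\nu_x$ reaches $\pm b_j$ at a point $x_*$ with
\[
0\le x_*\le2b_j/|a_l|\le1/(2k^2),
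\]
and $\nu_x\in\mathcal P_j$ for $0\le x\le x_*$. Since $\frac d{dx}\Phi(\nu_x)=\frac{a_l}{1-x}D_l\Phi(\nu_x)$,
\begin{equation}\label{move}
\frac{\bar\nu_{x_*}}{b_j}\,\Phi(\nu_{x_*})=\pm\Phi(\nu)+\int_0^{x_*}D_l\Phi(\nu_x)\frac{|a_l|\,dx}{1-x},
\qquad \int_0^{x_*}\frac{|a_l|\,dx}{1-x}\le4b_j.
\end{equation}

Given finite positive measures $\sigma_j^+,\sigma_j^-$ on $\mathcal P_j$, integrate \eqref{move} against each with the corresponding sign, and add. The result is
\begin{equation}\label{stage}
\int\bar\nu\,\Phi\,d\pi_j=\int\Phi\,d(\sigma_j^+-\sigma_j^-)+\sum_{l=j+1}^{j+2}\int D_l\Phi\,d\beta_{j,l}.
\end{equation}
Here $\pi_j$ is the sum of the images of $\sigma_j^\pm/b_j$ under $\nu\mapsto\nu_{x_*}$, so it is carried by $\{|\bar\nu|=b_j\}$. The positive measure $\beta_{j,l}$ on $\mathcal P_j$ is the image of
\[
\sigma_j^\pm(d\nu)\,1(0\le x\le x_*)\frac{|a_l|\,dx}{1-x}
\]
under $(\nu,x)\mapsto\nu_x$, the sign being that of $a_l$.

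We choose $\sigma_j^\pm$ recursively. Both $\sigma_0^+$ and $\sigma_0^-$ are the unit mass at the point $\delta_0\in\mathcal P$. For $j\ge1$ put
\[
\mu_j=\sum_{h<j}\ \sum_{l\in\{h+1,h+2\},\ l\le j}\beta_{h,l}.
\]
Let $\sigma_j^\pm$ be the image of $\mu_j\otimes(-\frac3{2a_j}\lambda)^\pm$ under $(\nu,t)\mapsto(1-t)\nu+t\zeta_j$, where $(\cdot)^\pm$ are the positive and negative parts. These measures are carried by $\mathcal P_j$ and do not depend on $g$. By \eqref{shift},
\[
\int\Phi\,d(\sigma_j^+-\sigma_j^-)=\int(D_{j+1}\Phi-D_j\Phi)\,d\mu_j .
\]
We have $\mu_1=\beta_{0,1}$ and $\mu_{j+1}=\mu_j+\beta_{j-1,j+1}+\beta_{j,j+1}$. So \eqref{stage} gives, by induction,
\begin{equation}\label{error}
\sum_{h=0}^j\int\bar\nu\,\Phi\,d\pi_h=\int D_{j+1}\Phi\,d\mu_{j+1}+\int D_{j+2}\Phi\,d\beta_{j,j+2}.
\end{equation}

\medskip\noindent
\textbf{8.} We estimate masses and moments together. For $\gamma\in\{p,2\}$ put
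\[
M_\gamma(\nu)=\int|x|^\gamma\nu(dx),\qquad N_j=1+\frac{k^2M_\gamma}{|a_j|^\gamma},\qquad
H_j=\sum_{h\le j}\sum_l\int N_j\,d\beta_{h,l}.
\]
Note that $1\le N_j\le N_{j-1}$ and $\int N_{j-1}d\mu_j\le H_{j-1}$.

At stage $j\ge1$, each law $\nu'$ entering $\pi_j$ or $\beta_{j,l}$ comes from a pair $(\nu,t)$. It is obtained by mixing into $\nu$ a mass of at most $t+k^{-2}$ located in $[-4|a_j|,4|a_j|]$. Thus
\[
N_j(\nu')\le N_j(\nu)+16(1+k^2t)\le17(1+k^2t)N_{j-1}(\nu).
\]
By \eqref{lambda} and the bound in \eqref{move},
\[
b_j^2\int N_j\,d\pi_j+\sum_l\int N_j\,d\beta_{j,l}\le C\,\frac{b_jk^2}{|a_j|}\,H_{j-1}=C\varepsilon_jH_{j-1}.
\]
Hence $H_j\le(1+C\varepsilon_j)H_{j-1}$. At stage $0$ all the laws involved have $N_0\le17$, the mass of $\pi_0$ is $2$, and $\beta_{0,1}+\beta_{0,2}$ has mass at most $8$. Since $\sum\varepsilon_j<\infty$, we conclude that
\begin{equation}\label{mass}
H_j\le C,\qquad\int N_j\,d\pi_j\le C\varepsilon_j/b_j^2,\qquad j\ge0.
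\end{equation}

Put $\pi=\sum_j\pi_j$. Its mass is finite and at least $2$, and $\int|\bar\nu|\,d\pi<\infty$. By \eqref{Dsmall} and \eqref{mass}, the right-hand side of \eqref{error} tends to zero, which proves \eqref{goal}. Since $|a_j|^p/b_j^2=A^pk^{2p}$, estimate \eqref{mass} with $\gamma=p$ and with $\gamma=2$ gives, respectively,
\begin{equation}\label{moments}
\begin{aligned}
\int M_p\,d\pi&\le\sum_j\frac{|a_j|^p}{k^2}\int N_j\,d\pi_j\le Ck^{2p-2},\\
\int M_2^{p/2}d\pi&\le\sum_j\frac{|a_j|^p}{k^p}\int N_j\,d\pi_j\le Ck^p.
\end{aligned}
\end{equation}

\medskip\noindent
\textbf{9.} Draw $\nu$ from $\pi/\pi(\mathcal P)$. Given $\nu$, let $\xi_1,\xi_2,\ldots$ be independent with law $\nu$. By \eqref{goal}, each $\xi_j$ is centred given any $k$ of the other variables.

The conditional Jensen inequality gives $\E Q_n^p\le\E(nM_2(\nu))^{p/2}$, so \eqref{ex1} follows from \eqref{moments}. It also gives $\E|S_n|^p\ge n^p\E|\bar\nu|^p\ge n^p$. Proposition \ref{pIneq}, applied given $\nu$, yields $\E|S_n-n\bar\nu|^p\le Cnk^{2p-2}$. Since $|\bar\nu|\ge1$,
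\[
\Prob(|S_n|<n/2)\le\Prob(|S_n-n\bar\nu|>n/2)\le C(k^2/n)^{p-1}.
\]
This proves \eqref{ex2}, and with it the optimality for $k\le\sqrt n$. For $k>\sqrt n$ we have $L<2$, and a single nonzero summand shows optimality. \hfill QED

\subsection{Proof of Theorem \ref{t2}}

Denote by $(\eta^{(k)}_j)$ the sequence from the second assertion of Theorem \ref{t1}.

\medskip\noindent
\textbf{1.} Under \eqref{root}, there is $c>0$ such that $k_j\ge c\sqrt j$ for all $j$. So \eqref{burk} applies to the summands with $n/2<j\le n$, with $L$ bounded uniformly in $n$. For every $M>0$,
\[
\E|S_n-S_{\lfloor n/2\rfloor}|^p\le C\,\E Q_n^p\le C\Big(M^pn^{p/2}+\sum_{j\le n}\E|\xi_j|^p1(|\xi_j|>M)\Big).
\]
By Ces\`aro UI, $\|S_n-S_{\lfloor n/2\rfloor}\|_p=o(n^{1/p})$. Adding these bounds for $n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\ldots$ gives $\|S_n\|_p=o(n^{1/p})$.

\medskip\noindent
\textbf{2.} If \eqref{root} fails, choose $n_h$ with $n_{h+1}\ge2n_h$ and $k_{n_h}^2/n_h\to0$. Put
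\[
\xi_j=n_h^{1/p-1}\eta_j^{(k_{n_h})},\qquad n_h/2<j\le n_h,
\]
using independent sequences on different blocks, and put $\xi_j=0$ for all other $j$. Since $(k_n)$ is nondecreasing, these are $(k_n)$-wise martingale differences. By \eqref{ex1}, $\E|\xi_j|^p\le C(k_{n_h}^2/n_h)^{p-1}\to0$. By \eqref{ex2}, $|S_{n_h}-S_{\lfloor n_h/2\rfloor}|\ge n_h^{1/p}/4$ with probability tending to one. The first assertion is proved.

\medskip\noindent
\textbf{3.} Put $c_h=2^{hp(1-\alpha)}k_{2^h}^{2-2p}$. By monotonicity of $(k_n)$, condition \eqref{series} is equivalent to $\sum_hc_h<\infty$. Assume that it holds.

Let $N=2^h$, $k=k_N$ and $Y_h=\max_{j\le N}|S_{N+j}-S_N|$. An initial segment of $(N,2N]$ is a disjoint union of dyadic intervals, with at most one of each length. For the dyadic intervals $I\subset(N,2N]$ of length $2^l$, inequality \eqref{vbe} gives
\[
\E\max_I\Big|\sum_{j\in I}\xi_j\Big|^p\le\sum_I\E\Big|\sum_{j\in I}\xi_j\Big|^p\le CN(1+2^l/k^2)^{p-1}.
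\]
Adding the $L_p$ norms over $0\le l\le h$, we find $\|Y_h\|_p\le C\big((h+1)N^{1/p}+Nk^{2/p-2}\big)$. Thus
\[
\sum_h\E(Y_h/2^{h\alpha})^p\le C\sum_h\big((h+1)^p2^{h(1-\alpha p)}+c_h\big)<\infty.
\]
Hence $Y_h=o(2^{h\alpha})$ a.s., and summing over the blocks gives $S_n=o(n^\alpha)$ a.s.

\medskip\noindent
\textbf{4.} Assume $\sum_hc_h=\infty$. Let $J=\{h\ge1:k_{2^h}^2\le\delta2^h\}$. Choose $\delta>0$ so small that, for $h\in J$, the probability in \eqref{ex2} with $n=2^{h-1}$ and $k=k_{2^h}$ is at most $1/2$. For $h\notin J$ we have $c_h\le C2^{h(1-\alpha p)}$, which is summable. Therefore $\sum_{h\in J}\min(1,c_h)=\infty$.

For $h\in J$ let $\chi_h$ be a Bernoulli variable with parameter $\min(1,c_h)$, and put
\[
\xi_j=\chi_h\,2^{h(\alpha-1)}\eta_j^{(k_{2^h})},\qquad 2^{h-1}<j\le2^h.
\]
The $\chi_h$ and the sequences used on different blocks are mutually independent, and all other $\xi_j$ are zero. These are $(k_n)$-wise martingale differences, and $\E|\xi_j|^p\le C$ by \eqref{ex1}. The events $\{|S_{2^h}-S_{2^{h-1}}|\ge2^{h\alpha}/4\}$, $h\in J$, are independent and have probabilities at least $\frac12\min(1,c_h)$. By the Borel--Cantelli lemma, almost surely infinitely many of them occur. Thus $\limsup|S_n|/n^\alpha>0$ a.s. \hfill QED

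\subsection{Proof of Theorem \ref{t3}}

We use steps 1--3 of Section 3.1 again. This time $\kappa$ is chosen so that the second-order terms cancel, and $G_j$ plays the part of the exponential martingale.

\medskip\noindent
\textbf{1.} Assume \eqref{root}, and choose $0<c\le1$ with $k_n\ge c\sqrt n$ for large $n$. Take $K=\lfloor c\sqrt n\rfloor$, so that $\Lambda\to\Lambda_0=c^{-2}$. Take $y=1/4$ and put $u_0=1-\ii\theta$. Choose $\hat\kappa$ smooth, compactly supported in $(-1,1)$, and such that
\[
\varphi(t):=\int e^{-tu_0}\kappa(\theta)\,d\theta=e^{-t}\hat\kappa(t)
\quad\text{equals}\quad\exp\Big(\frac{yt}{2\Lambda_0}\Big)\quad\text{for }0\le t\le\tfrac12.
\]
Fix $\omega$ with $|\omega|<c$, and apply the construction to $\xi_j=\omega\xi_{nj}$. Write $\xi^*=\max_j|\xi_j|$. Then $\E\xi^*\to0$, and $\Lambda Q_n^2\to\Lambda_0\omega^2<1$ in probability. So there are numbers $\epsilon_n\to0$ such that the events
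\[
\Omega_n=\{\xi^*\le\epsilon_n,\ \Lambda Q_n^2\le1\}
\]
have probabilities tending to one.

\medskip\noindent
\textbf{2.} In this step we work on $\Omega_n$. The symbol $o(1)$ denotes a quantity bounded, uniformly in $j$, by a fixed power of $\rho$ times a nonrandom sequence tending to zero. The power of $\rho$ disappears on integration against $\kappa$.

We have $u=u_0+o(1)$ and $s=o(1)$. Also $|S_j|\le\sqrt n\,Q_n\le K$, so $s^2S_j=o(1)$. The identity $(1+a)^{-1}=1-a+a^2/(1+a)$, with $a=\ii u\Lambda\xi_j$ and $|1+a|\ge1/\rho$, gives
\[
\Delta_j=\ii(1-s^2)\xi_j+\xi_j^2\big(\Lambda_0u_0+o(1)\big),\qquad \Delta_j^2=\xi_j^2\big(-1+o(1)\big).
\]
Summing the first relation, we get
\begin{equation}\label{Zclt}
yZ_j=\ii yS_j+t_ju_0+o(1),\qquad t_j:=y(1+\Lambda Q_j^2)\in[\tfrac14,\tfrac12].
\end{equation}
By Taylor's formula in the half-plane $\re Z\ge0$, whose remainder is $O(|\Delta_j|^3)=\xi_j^2\,o(1)$,
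\[
e^{-yZ_j}-e^{-yZ_{j-1}}=e^{-yZ_{j-1}}\Big[-\ii y(1-s^2)\xi_j-\xi_j^2\Big(y\Lambda_0u_0+\frac{y^2}2\Big)\Big]+\xi_j^2\,o(1).
\]
Insert \eqref{Zclt} in the second-order term and integrate against $\kappa$:
\[
G_j-G_{j-1}-\xi_jF_{j-1}=\xi_j^2e^{-\ii yS_{j-1}}\Big[y\Lambda_0\varphi'(t_{j-1})-\frac{y^2}2\varphi(t_{j-1})\Big]+\xi_j^2\,o(1).
\]
The bracket vanishes by the choice of $\varphi$. Since $Q_n^2\le1$ on $\Omega_n$,
\[
U_n:=G_n-G_0-\sum_j\xi_jF_{j-1}\stackrel{\Prob}{\to}0.
\]

\medskip\noindent
\textbf{3.} On the whole space $w_j\le v_j(1+\Lambda\xi^*)$. So \eqref{G2} and \eqref{vsum} give $|U_n|\le CR\le C(1+\xi^*)$. As $\E\xi^*\to0$, it follows that $\E|U_n|\to0$. By \eqref{orth}, $\E G_n-G_0\to0$.

By \eqref{Zclt}, $G_0\to\varphi(y)$, and the uniformly bounded variables $G_n-e^{-\ii yS_n}\varphi(y+y\Lambda_0\omega^2)$ tend to zero in probability. Therefore
\[
\E\exp\Big(-\ii y\omega\sum_j\xi_{nj}\Big)\to\frac{\varphi(y)}{\varphi(y+y\Lambda_0\omega^2)}=e^{-y^2\omega^2/2},\qquad|\omega|<c.
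\]
Thus the characteristic functions converge to the Gaussian one near zero. The truncation inequality gives tightness. Every weak limit point has the Gaussian characteristic function near zero, hence has the Gaussian moments, and hence is $N(0,1)$.

\medskip\noindent
\textbf{4.} Suppose that $k_n/\sqrt n\to0$ along a subsequence. Let $(\eta_j^{(k)})$ be the example of Theorem \ref{t1} with $p=3/2$. Let $(\chi_j)$ be independent symmetric signs, independent of it. Put
\[
\xi_{nj}=\chi_j/\sqrt n+\eta_j^{(k_n)}/n
\]
along the subsequence, and $\xi_{nj}=\chi_j/\sqrt n$ for all other $n$. The $n$-th row consists of $k_n$-wise martingale differences. By \eqref{ex1}, the Euclidean norm of $(\eta_j^{(k_n)}/n)_{j\le n}$ tends to zero in $L_{3/2}$ along the subsequence. So \eqref{cltcond} holds.

If $\sum_j\xi_{nj}$ converged in distribution to $N(0,1)$, then by independence the characteristic function of $n^{-1}\sum_{j\le n}\eta_j^{(k_n)}$ would tend to $1$ along the subsequence. This average would then tend to zero in probability, contrary to \eqref{ex2}. \hfill QED

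\end{document}
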